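# Which Monotone Costs of Non-zeros Admit Continuous, Nearly Non-expansive Projections?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) under a monotone cost $G$ relies on a projection that knows only the budget $c$ and barely increases the distance to any cheap vector. The cost-benefit greedy (CBG) projection has this property, but it is discontinuous, and its guarantee deteriorates with the superadditivity ratio of $G$. For every monotone cost, we determine all the guarantees of this kind that a continuous projection can have. A list of expansion factors, one per support, is attainable if and only if an explicit system of linear inequalities is feasible, and it is then attained by a Lipschitz map. In particular, the factor $\sqrt{c/(c-G(S))}$ is attainable at every budget, for all supports with $G(S)<c$ at once, if and only if $G$ is fractionally subadditive. For merely subadditive costs and a fixed ratio of budgets, the best factor can grow polynomially with the dimension. The general construction need not be efficient. For submodular costs, and for costs with positive restricted inverse curvature, we give a polynomial-time variant of the CBG projection. Under restricted strong convexity and smoothness, it turns IHT into a contraction.

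## 1 INTRODUCTION

Sakaue (2019) studied the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ l(x)\qquad\text{subject to}\quad G(\operatorname{supp}(x))\le c,$$

where $G$ is a monotone set function. His IHT algorithm alternates gradient steps with the CBG projection. The analysis shows that, up to a small additive error, this projection increases the distance to a $k^*$-sparse vector of cost $c^*$ by a factor of at most

$$1+\sqrt{\frac{c^*}{\theta\beta_{k^*}(c-\tilde c-\rho)}}.\tag{1}$$

Here $\theta$ is the restricted inverse curvature, $\beta_{k^*}$ is the superadditivity ratio, $\rho$ bounds the marginal costs, and $\tilde c$ grows logarithmically with the inverse accuracy. The projection is not told $c^*$, so a single map serves all targets and serves cheaper targets better.

Two features of (1) are unsatisfying. First, $\beta_{k^*}$ can be $1/k^*$ even for submodular costs. Second, the CBG projection jumps when two cost-benefit ratios cross, so an arbitrarily small change in the data can change the output substantially. We therefore ask:

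*Which costs admit a continuous projection whose expansion is governed by the cost of the target, and what are the best possible factors?*

### 1.1 Our Contributions

- **All attainable guarantees (Section 2).** For every monotone cost and budget, we characterize the lists of expansion factors that continuous projections can attain. Requiring Lipschitz continuity loses nothing.
- **The relevant property of the cost (Section 3).** Continuous projections with factor $(1-G(S)/(\sigma c))^{-1/2}$ exist at all budgets exactly when $G$ is fractionally subadditive up to the factor $\sigma$. We also obtain the exact optimal factor for a given pair of budgets $c^*\le c$, assuming that singletons cost at most $c^*$. Its worst case over subadditive costs is of order $d^{1/(2\lfloor c/c^*\rfloor)}$.
- **An efficient projection and stable IHT (Sections 4 and 5).** Let $\kappa$ be the condition number on coordinate subspaces of dimension $3k$, where $k\ge2(\kappa+1)k^*$. IHT with our *soft CBG projection* converges linearly to a unique fixed point, which is stable under perturbations of the gradient. It recovers the target up to a noise term when $c\ge2(\kappa+1)c^*/(\theta\beta_{k^*})$, and when $c\ge2(\kappa+1)c^*$ if $G$ is submodular. For globally strongly convex and smooth losses and the standard step size, we determine exactly when some continuous projection guarantees recovery.

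### 1.2 Related Work

For the cardinality cost, Shen and Li (2018) found the tight expansion factor of hard thresholding. Liu and Barber (2020) compared all thresholding operators by their relative concavity. They showed that no continuous operator gives their guarantee on the loss value, and they derived spurious fixed points from poor operators. Our Lemma 1 and Theorem 6 are in the same spirit, but they concern distances, for which continuous operators do work.

A sparsity overhead linear in $\kappa$ is known for the cardinality cost (Liu and Barber, 2020; Axiotis and Sviridenko, 2022). Our IHT result adds general costs, the removal of $\beta_{k^*}$ in the submodular case, and contraction. Approximate projections for structured models were studied by Hegde, Indyk, and Schmidt (2015), without a continuity requirement.

Several ingredients come from earlier work. Balan and Zou (2014) obtained a Lipschitz retraction onto rank-one positive semidefinite matrices by subtracting the second eigenvalue from the first. Shrinking coordinates by weights optimized over a convex set is the idea behind the regularizers of Micchelli, Morales, and Pontil (2013). The chain in Algorithm 2 is the decomposition of Fujishige (1980), and shrinking its blocks by a *fixed* threshold is the proximal step for the $\ell_2$ relaxation of Obozinski and Bach (2012). Fractional subadditivity and its dual description go back to the Bondareva–Shapley theorem; see Feige (2009). To our knowledge, its connection with projections is new.

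### 1.3 Notation and Definitions

The cost $G:2^{[d]}\to\mathbb R_{\ge0}$ is monotone with $G(\emptyset)=0$, and $c>0$. We write $G(B\mid S)=G(S\cup B)-G(S)$. The parameters $\theta,\beta_k\in(0,1]$, when used, satisfy

$$\theta\,G(j\mid S)\le G(j)\quad\text{for all }j,S,\qquad\quad \beta_k\sum_{j\in S}G(j)\le G(S)\quad\text{for }|S|\le k.$$

Let $\mathbb R^S$ be the vectors supported in $S$, let $z_S$ be the restriction of $z$ to $S$, and let $y(S)=\sum_{j\in S}y_j$. The norm is Euclidean, and $\|z\|_{(k)}=\max_{|U|\le k}\|z_U\|$.

A set $T$ is *infeasible* if $G(T)>c$. Put $\Sigma_c=\{x:G(\operatorname{supp}(x))\le c\}$, which is closed. A *projection* is any map $P:\mathbb R^d\to\Sigma_c$.

**Definition 1.** The *distortion* $D_P(S)$ is the least $\alpha\in[0,1]$ such that

$$(1-\alpha)\|P(z)-x\|^2\le\|z-x\|^2\qquad\text{for all }z\in\mathbb R^d,\ x\in\mathbb R^S.$$

Thus $P$ expands distances to $\mathbb R^S$ by a factor of at most $(1-D_P(S))^{-1/2}$. If $D_P(S)<1$, then $P$ fixes $\mathbb R^S$ pointwise.

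**Definition 2.** A function $h:2^{[d]}\to\mathbb R_{\ge0}$ is *admissible* if, for every infeasible $T$, there is a probability vector $y^T\in\mathbb R^T$ with $y^T(S)\le h(S)$ for all $S\subseteq[d]$.

## 2 CONTINUOUS PROJECTIONS

Fix an admissible $h$, vectors $y^T$ as in Definition 2, and $\tau\in(0,1)$. Put $M=1/(1-\tau)$. For $p>0$, define

$$\psi(p)=\min\{1,\ M(1-\tau/p)_+\},\qquad g(p)=\frac{1-\psi(p)}{p},\qquad \Gamma(p)=\int_1^p g(t)\,dt.$$

> **Algorithm 1** Projection for an admissible $h$ (input: $z$ with no zero entry)
>
> 1: $K\leftarrow\{p\in(0,\infty)^d:\langle y^T,p\rangle\le\tau\text{ for all infeasible }T\}$
> 2: $p\leftarrow$ a maximizer of $\sum_jz_j^2\,\Gamma(p_j)$ over $K\cap(0,1]^d$
> 3: **return** $P(z)=(\psi(p_j)z_j)_{j\in[d]}$

The maximum exists because $\tau\mathbf 1\in K$, $\Gamma\le0$, and $\Gamma(p)\to-\infty$ as $p\to0$. Inputs with zero entries will be handled by continuity.

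We show that these maps are at least as good as any continuous projection. The first lemma gives the obstruction, and the next two are used to analyze Algorithm 1.

**Lemma 1.** *Let $P$ be a continuous projection and let $T$ be infeasible. There is a unit vector $z\in\mathbb R^T$ with the following property. For every $S$ with $a:=\|z_S\|^2>0$, the vector $x=z_S/a$ satisfies*

$$\|P(z)-x\|^2\ge\frac1a,\qquad\|z-x\|^2=\frac{1-a}{a}.$$

*Proof.* Consider $f(z)=P(z)_T$ on the unit sphere of $\mathbb R^T$. We claim that $f(z)=-\lambda z$ for some $z$ and some $\lambda\ge0$.

Otherwise, $(1-t)f(z)+tz$ never vanishes for $t\in[0,1]$. Then $f/\|f\|$ is homotopic to the identity of the sphere and hence is surjective. However, by monotonicity of $G$, the support of $P(z)$ cannot contain $T$. So $f(z)$ always has a zero entry in $T$, and the direction $\mathbf 1_T$ is missed. This proves the claim.

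For this $z$ we have $\langle z,x\rangle=1$ and $\|x\|^2=1/a$. Hence $\|P(z)-x\|^2\ge\|\lambda z+x\|^2\ge1/a$ and $\|z-x\|^2=1/a-1$. ∎

**Lemma 2.** *For $s,s'\in\mathbb R$ and $p,p'\in(0,1]$, we have*

$$\big(s\psi(p)-s'\psi(p')\big)^2\le M(s-s')^2-M\big(s^2g(p)-s'^2g(p')\big)(p-p').$$

*Proof.* The right side minus the left side equals $As^2+A's'^2-2Bss'$, where

$$A=\psi(p)\big(M-\psi(p)\big)+M\big(1-\psi(p)\big)\frac{p'}{p},\qquad B=M-\psi(p)\psi(p')\ge0,$$

and $A'$ is $A$ with $p$ and $p'$ exchanged. On $(0,1]$ we have $p(M-\psi(p))=M\min\{p,\tau\}$. Therefore

$$\begin{aligned}
pA-p'B&=\psi(p)\big[p(M-\psi(p))-p'(M-\psi(p'))\big]\\
&=M\psi(p)\big[\min\{p,\tau\}-\min\{p',\tau\}\big]\ \ge\ 0.&&\because\ \psi(p)>0\text{ only if }p>\tau
\end{aligned}$$

By symmetry, $p'A'\ge pB$. The difference is thus at least $B(sp'-s'p)^2/(pp')\ge0$. ∎

**Lemma 3.** *Let $v,z\in\mathbb R^d$, $\alpha\in[0,1)$, and $R\ge0$ satisfy $(1-\alpha)\|(z-v)_S\|^2\le\alpha R$. Then every $x\in\mathbb R^S$ satisfies*

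$$(1-\alpha)\|v-x\|^2\le\|z_S-x\|^2+\|v_{[d]\setminus S}\|^2+R.$$

*Proof.* If $\alpha=0$, then $v_S=z_S$ and the claim is immediate. Otherwise, convexity of the squared norm gives

$$\|v_S-x\|^2\le\frac{\|z_S-x\|^2}{1-\alpha}+\frac{\|(z-v)_S\|^2}{\alpha}.$$

Add $\|v_{[d]\setminus S}\|^2$ and multiply by $1-\alpha$. ∎

**Theorem 1.** *Let $G$ be any monotone cost and $c>0$.*

*(a) If $P$ is a continuous projection, then $D_P$ is admissible.*

*(b) If $h$ is admissible and $\tau\in(0,1)$, then Algorithm 1 extends to a $(1-\tau)^{-1/2}$-Lipschitz projection $P$ with $D_P(S)\le h(S)$ whenever $h(S)\le\tau$.*

*Consequently, a continuous projection with $D_P\le h$ exists if and only if $h$ is admissible, and it can then be chosen Lipschitz.*

*Proof.* (a) Given an infeasible $T$, take $z$ from Lemma 1 and put $y^T_j=z_j^2$. If $a=y^T(S)>0$, then Lemma 1 and Definition 1 give $(1-D_P(S))/a\le(1-a)/a$. Hence $y^T(S)\le D_P(S)$.

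(b) We first consider inputs without zero entries. Truncating the entries of a vector in $K$ at $1$ keeps it in $K$ and does not change the objective. So the vector $p$ of Step 2 is a maximizer over the whole convex set $K$, and

$$\sum_jz_j^2g(p_j)(p'_j-p_j)\le0\qquad\text{for all }p'\in K.\tag{2}$$

*Feasibility.* The support of $P(z)$ is $T=\{j:p_j>\tau\}$. If $T$ were infeasible, we would have $\langle y^T,p\rangle>\tau$, contradicting $p\in K$.

*Lipschitz continuity.* Let $p'$ be a maximizer for another input $z'$. Adding (2) to the corresponding inequality for $z'$ gives

$$\sum_j\big(z_j^2g(p_j)-z_j'^2g(p'_j)\big)(p_j-p'_j)\ge0.$$

Summing Lemma 2 over the coordinates then yields $\|P(z)-P(z')\|^2\le M\|z-z'\|^2$. In particular, the output does not depend on the choice of maximizer.

*Distortion.* Let $\alpha=h(S)\le\tau$. The vector $p'=(1-\alpha)p+\tau\mathbf 1_S$ belongs to $K$, because $y^T(S)\le\alpha$. Write $\psi_j=\psi(p_j)$ and $w_j=z_j^2(1-\psi_j)$. Substituting $p'$ into (2) gives

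$$\sum_{j\in S}w_j\Big(\frac{\tau}{p_j}-\alpha\Big)\le\alpha\sum_{j\notin S}w_j.\tag{3}$$

The definition of $\psi$ and $\alpha\le\tau$ imply $\tau/p_j\ge1-(1-\tau)\psi_j\ge1-(1-\alpha)\psi_j$. Hence

$$\begin{aligned}
(1-\alpha)\|(z-P(z))_S\|^2&=\sum_{j\in S}w_j(1-\alpha)(1-\psi_j)\\
&\le\alpha\sum_{j\notin S}w_j&&\because\ (3)\\
&\le\alpha\sum_{j\notin S}\big(z_j^2-P(z)_j^2\big).&&\because\ 1-\psi_j\le1-\psi_j^2
\end{aligned}$$

Lemma 3, with $R$ equal to the last sum, gives $(1-\alpha)\|P(z)-x\|^2\le\|z-x\|^2$ for $x\in\mathbb R^S$.

Inputs without zero entries are dense, so $P$ extends uniquely to a Lipschitz map on $\mathbb R^d$. Both inequalities pass to the limit, and so does feasibility, since $\Sigma_c$ is closed.

For the final statement, choose $\tau<1$ at least as large as every value of $h$ that is below $1$. For sets with $h(S)\ge1$ there is nothing to prove. ∎

## 3 CLASSES OF COST FUNCTIONS

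For $\sigma\in(0,1]$, we call $G$ *$\sigma$-fractionally subadditive* if, for every $T$, some non-negative $a\in\mathbb R^T$ satisfies

$$a(T)\ge\sigma G(T),\qquad a(S)\le G(S)\quad\text{for all }S.$$

The case $\sigma=1$ is ordinary fractional subadditivity. It includes all monotone submodular costs: take the marginal costs along any ordering of $T$. The following theorem answers the question of the introduction.

**Theorem 2.** *For a monotone cost $G$ and $\sigma\in(0,1]$, the following are equivalent.*

*(a) $G$ is $\sigma$-fractionally subadditive.*

*(b) For every $c>0$, there is a continuous map $P_c:\mathbb R^d\to\Sigma_c$ such that, for all $z$ and all $x$ with $G(\operatorname{supp}(x))<\sigma c$,*

$$\|P_c(z)-x\|^2\le\frac{\sigma c}{\sigma c-G(\operatorname{supp}(x))}\,\|z-x\|^2.$$

*When these hold, each $P_c$ can be chosen Lipschitz.*

*Proof.* By Theorem 1, (b) says that $h=G/(\sigma c)$ is admissible at every budget $c$. If (a) holds and $G(T)>c$, then $y^T=a/a(T)$ satisfies Definition 2.

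Conversely, assume (b) and fix $T$. If $G(T)=0$, take $a=0$. Otherwise, for each $c\in(0,G(T))$, the vector $a=\sigma c\,y^T$ has $a(T)=\sigma c$ and $a(S)\le G(S)$ for all $S$. A limit point as $c\uparrow G(T)$ proves (a). ∎

The parameters in (1) give one particular admissible function. An infeasible $T$ satisfies $\sum_{j\in T}G(j)>\theta c$. Taking $y^T_j$ proportional to $G(j)$ on $T$ shows that $h(S)=\sum_{j\in S}G(j)/(\theta c)$ is admissible. So a single Lipschitz projection attains the factor

$$\Big(1-\frac{c^*}{\theta\beta_{k^*}c}\Big)^{-1/2}$$

for all $c^*$ and $k^*$ with $c^*<\theta\beta_{k^*}c$. For large $c$, the excess over $1$ is of order $c^*/(\theta\beta_{k^*}c)$, whereas in (1) it is the square root of this quantity. There is also no additive error.

We next fix a target budget. Assume $0<c^*\le c<G([d])$ and $G(j)\le c^*$ for all $j$. Define

$$\tau^*=\max_{T\text{ infeasible}}\ \max_{\mathcal D}\ \min_{j\in T}\ \Pr_{S\sim\mathcal D}[j\in S],\qquad L^*=(1-\tau^*)^{-1/2},$$

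where $\mathcal D$ ranges over distributions on $\{S:G(S)\le c^*\}$. Random singletons show that $\tau^*>0$. No set of cost at most $c^*$ contains an infeasible set, so $\tau^*<1$.

**Theorem 3.** *Under these assumptions, some $L^*$-Lipschitz projection fixes $\Sigma_{c^*}$ pointwise. No continuous projection satisfies $\|P(z)-x\|\le L\|z-x\|$ for all $z\in\mathbb R^d$ and $x\in\Sigma_{c^*}$ with $L<L^*$. Moreover:*

*(a) If $G$ is fractionally subadditive and $c>c^*$, then $(L^*)^2\le c/(c-c^*)$.*

*(b) If $c>c^*$ and $k^*$ is the largest size of a set of cost at most $c^*$, then*

$$(L^*)^2\le1+\frac{c^*}{\theta\beta_{k^*}(c-c^*)}.$$

*(c) If $G$ is subadditive and $C=\lfloor c/c^*\rfloor$, then $(L^*)^2\le d^{1/C}$.*

*Bounds (a) and (b) are the best possible in terms of their parameters. For every $C$, bound (c) is tight up to a factor $e$ for infinitely many $d$.*

*Proof.* By the minimax theorem,

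$$\tau^*=\max_{T\text{ infeasible}}\ \min_y\ \max_{G(S)\le c^*}y(S),$$

where $y$ ranges over probability vectors in $\mathbb R^T$. Let $h$ equal $\alpha$ on sets of cost at most $c^*$ and $1$ elsewhere. Then $h$ is admissible exactly when $\alpha\ge\tau^*$, and the first two claims follow from Theorem 1.

Now let $T$ and $\mathcal D$ attain $\tau^*$. After intersecting with $T$, we may assume that $S\sim\mathcal D$ is a subset of $T$.

(a) With $a$ as in the definition of fractional subadditivity, $\tau^*c\le\tau^*a(T)\le\mathbb E[a(S)]\le c^*$.

(b) Put $W=\sum_{j\in T}G(j)$. Taking expectations in $G(T)\le G(S)+\theta^{-1}\sum_{j\in T\setminus S}G(j)$ gives $\theta(c-c^*)\le(1-\tau^*)W$. Also,

$$\tau^*W\le\mathbb E\sum_{j\in S}G(j)\le c^*/\beta_{k^*}.$$

Dividing these inequalities bounds $\tau^*/(1-\tau^*)=(L^*)^2-1$ as claimed.

(c) The union of $C$ independent samples from $\mathcal D$ costs at most $c$, so it always misses an element of $T$. The union bound gives $1\le d(1-\tau^*)^C$.

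For the tightness of (b), fix $\theta$, $\beta$, and the ratio $r=c/c^*>1$. For an integer $m\ge1/\beta$, put $c^*=\beta m$ and

$$G(S)=\begin{cases}\max\{1,\beta|S|\}&1\le|S|\le m,\\ \beta m+(|S|-m)/\theta&|S|>m.\end{cases}$$

This cost has parameters $\theta$ and $\beta$. The two budgets allow sizes $m$ and $k=m+\lfloor\theta\beta(r-1)m\rfloor$. For $d>k$ we have $\tau^*=m/(k+1)$, attained by uniform $m$-subsets of a $(k+1)$-set. Letting $m\to\infty$ approaches (b). The case $\theta=\beta=1$ is the cardinality cost and approaches (a).

For the tightness of (c), let the coordinates be the $C$-subsets $A$ of $[m]$, where $m>C$. Put $S_i=\{A:i\notin A\}$, and let $G(S)$ be the least number of sets $S_i$ that cover $S$. This cost is subadditive, and $G([d])=C+1$. Take $c^*=1$ and $c=C$. A uniformly random $S_i$ contains each coordinate with probability $1-C/m$. Since $d=\binom mC\le(em/C)^C$, we obtain $(L^*)^2\ge m/C\ge d^{1/C}/e$. ∎

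A nearest-point map onto $\Sigma_c$ has expansion at most $2$ by the triangle inequality. The dependence on $d$ in (c) is therefore caused by continuity.

## 4 SOFT CBG PROJECTION

Algorithm 1 may involve exponentially many constraints. We now give an efficient alternative based on a submodular function $H$ satisfying

$$H(\emptyset)=0,\qquad H(j\mid S)\ge1/k\quad\text{for all }j\notin S,\tag{4}$$

where $k$ is a positive integer. Section 5 builds $H$ from $G$. As before, $\tau\in(0,1)$ and $M=1/(1-\tau)$.

> **Algorithm 2** Soft CBG projection $Q(z)$
>
> 1: $S_0\leftarrow\emptyset$
> 2: **for** $i=1,2,\dots$ while $S_{i-1}\ne[d]$ **do**
> 3:  $B_i\leftarrow$ a non-empty $B\subseteq[d]\setminus S_{i-1}$ maximizing $\|z_B\|^2/H(B\mid S_{i-1})$
> 4:  $m_i\leftarrow H(B_i\mid S_{i-1})$, $\ r_i\leftarrow\|z_{B_i}\|/\sqrt{m_i}$, $\ S_i\leftarrow S_{i-1}\cup B_i$
> 5: Let $r(t)=r_i$ on $I_i=(H(S_{i-1}),H(S_i)]$, and $r(t)=0$ for $t>H([d])$
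> 6: $\lambda\leftarrow M\int_\tau^1r(t)\,dt$
> 7: **return** $Q(z)=\sum_{i:\,r_i>\lambda}(1-\lambda/r_i)\,z_{B_i}$

Step 3 reduces to submodular function minimization, so polynomially many oracle calls and real arithmetic operations suffice. If $H$ is modular, the blocks can be taken to be singletons, and the loop is a sort.

The ratios $r_i$ are non-increasing, since $B_i\cup B_{i+1}$ was a candidate at step $i$. For $A\subseteq[d]$, put $a_i(A)=H(A\cap B_i\mid S_{i-1})\in[0,m_i]$. The greedy choice and submodularity give, respectively,

$$\|z_{A\cap B_i}\|^2\le r_i^2a_i(A),\qquad\sum_ia_i(A)\le H(A).\tag{5}$$

Let $q_i$ be the fraction of the interval $I_i$ that lies in $[0,1]$. By (4), $\sum_iq_i|B_i|\le k\sum_iq_im_i\le k$. Hence

$$\sum_iq_i\|v_{B_i}\|^2\le\|v\|_{(k)}^2\qquad\text{for all }v.\tag{6}$$

**Lemma 4.** *The output does not depend on how ties are broken. Every block with $r_i>\lambda$ satisfies $H(S_i)<1$ and $q_i=1$.*

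*Proof.* Let $u>0$ differ from all the $r_i$. By (5),

$$\|z_A\|^2-u^2H(A)\le\sum_i(r_i^2-u^2)a_i(A)\le\sum_{i:\,r_i>u}(r_i^2-u^2)m_i.$$

The prefix $A_u=\bigcup_{r_i>u}B_i$ attains equality throughout. Since $H$ is strictly increasing, no other set attains equality in the second step. Thus $A_u$ is the unique maximizer of a function that does not depend on the run. The sets $A_u$ determine the ratio assigned to each coordinate, and the values $H(A_u)$ determine $r(\cdot)$. Together these determine the output.

Finally, $\lambda\ge r(1)$, and $H(S_i)\ge1$ implies $r_i\le r(1)$. This proves the second claim. ∎

**Lemma 5.** *If the same sequence of blocks is a valid run for both $z$ and $z'$, then $\|Q(z)-Q(z')\|^2\le M\|z-z'\|_{(k)}^2$.*

*Proof.* Use primes for the quantities of $z'$. Put $e=r-r'$ and $\bar e=\lambda-\lambda'$, so that $\bar e$ is the mean of $e$ on $[\tau,1]$. On $[0,\tau]$ we use $(e-\bar e)^2\le Me^2+\bar e^2/\tau$. On $[\tau,1]$ we use $\int_\tau^1(e-\bar e)^2=\int_\tau^1e^2-(1-\tau)\bar e^2$. Since $\bar e^2\le M\int_\tau^1e^2$, we get

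$$\int_0^1(e-\bar e)^2\le M\int_0^\tau e^2+\int_\tau^1e^2+\tau\bar e^2\le M\int_0^1e^2.\tag{7}$$

For vectors $v,v'$, let $N(v,v')=2(\|v\|\|v'\|-\langle v,v'\rangle)\ge0$, so that

$$\|v-v'\|^2=(\|v\|-\|v'\|)^2+N(v,v').$$

Multiplying $v$ and $v'$ by scalars in $[0,1]$ does not increase $N$. Block $i$ of $Q(z)$ has norm $\sqrt{m_i}\,(r_i-\lambda)_+$, and both outputs vanish on blocks with $q_i<1$. With $N_i=N(z_{B_i},z'_{B_i})$, we obtain

$$\begin{aligned}
\|Q(z)-Q(z')\|^2&\le\int_0^1(e-\bar e)^2+\sum_iq_iN_i\\
&\le M\sum_iq_i\big(m_i(r_i-r'_i)^2+N_i\big)&&\because\ (7)\\
&=M\sum_iq_i\|(z-z')_{B_i}\|^2\\
&\le M\|z-z'\|_{(k)}^2.&&\because\ (6)
\end{aligned}$$

∎

**Theorem 4.** *Let $H$ be submodular and satisfy (4). For all $z,z'\in\mathbb R^d$:*

*(a) $H(\operatorname{supp}(Q(z)))<1$.*

*(b) $\sqrt{1-\tau}\,\|Q(z)-Q(z')\|\le\|z-z'\|_{(k)}$.*

*(c) If $H(S)\le\tau$ and $x\in\mathbb R^S$, then*

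$$(1-H(S))\,\|Q(z)-x\|^2\le\max_{|U|\le k}\|(z-x)_{S\cup U}\|^2.$$

*Proof.* (a) follows from Lemma 4, since the blocks with $r_i>\lambda$ form a prefix.

(b) The inputs for which a given sequence of blocks is valid are described by finitely many non-strict quadratic inequalities. Hence the segment from $z$ to $z'$ splits into finitely many closed subsegments, on each of which a single sequence is valid. Apply Lemma 5 to each subsegment and add the resulting bounds on the distances.

(c) Put $\alpha=H(S)$ and $f(t)=t^2-(t-\lambda)_+^2$. On $[0,\infty)$, the function $f$ is non-negative, non-decreasing, and convex, with $f(\lambda)=\lambda^2$. On a block with $r_i>0$,

$$|z_j-Q(z)_j|\le\frac{\lambda}{r_i}|z_j|,\qquad z_j^2-Q(z)_j^2=\frac{f(r_i)}{r_i^2}z_j^2.$$

Blocks with $r_i=0$ contribute nothing. By (5), $\|(z-Q(z))_S\|^2\le\lambda^2\alpha$. Furthermore,

$$R:=\sum_iq_i\sum_{j\in B_i\setminus S}\big(z_j^2-Q(z)_j^2\big)\ \ge\ \int_0^1f(r(t))\,dt-\sum_if(r_i)\,q_ia_i(S).$$

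Each $q_ia_i(S)$ is at most the length of $I_i\cap[0,1]$, and these numbers sum to at most $\alpha$. Since $f(r(t))$ is non-increasing, the last sum is at most $\int_0^\alpha f(r(t))\,dt$. The mean of $r$ on $[\alpha,1]$ is at least $\lambda$ because $\alpha\le\tau$. Jensen's inequality now gives

$$R\ge\int_\alpha^1f(r(t))\,dt\ge(1-\alpha)\lambda^2.$$

So Lemma 3 applies with $v=Q(z)$. Since $q_i=1$ on the support of $Q(z)$, it yields

$$(1-\alpha)\|Q(z)-x\|^2\le\|z_S-x\|^2+\sum_iq_i\|z_{B_i\setminus S}\|^2,$$

and (6) completes the proof. ∎

## 5 IHT WITH SOFT CBG PROJECTION

> **Algorithm 3** IHT with soft CBG projection
>
> 1: $x_0\leftarrow0$
> 2: **for** $t=0,1,\dots$ **do**
> 3:  $x_{t+1}\leftarrow Q(x_t-\eta\nabla l(x_t))$

We use one of the following choices, where $k^*$ bounds the sparsity of the target.

| Cost | $H(S)$ | $\sigma$ |
|---|---|---|
| Submodular | $G(S)/c+\lvert S\rvert/k$ | $1$ |
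| Restricted inverse curvature $\theta$ | $\sum_{j\in S}G(j)/(\theta c)+\lvert S\rvert/k$ | $\theta\beta_{k^*}$ |

In both cases $H$ is submodular and satisfies (4), and $H(S)<1$ implies $G(S)<c$ and $|S|<k$. A support $S^*$ of cost at most $c^*$ and size at most $k^*$ satisfies

$$H(S^*)\le\frac{c^*}{\sigma c}+\frac{k^*}{k}.\tag{8}$$

For $0<\mu\le\nu$, put

$$\kappa=\frac\nu\mu,\qquad\eta=\frac2{\mu+\nu},\qquad\delta=\frac{\kappa-1}{\kappa+1}.$$

We use a standard consequence of Nesterov (2004, Theorem 2.1.12): if $f$ is $\mu$-strongly convex and $\nu$-smooth on a Euclidean space, then $x\mapsto x-\eta\nabla f(x)$ is $\delta$-Lipschitz.

**Theorem 5.** *Let $l$ be differentiable, and $\mu$-strongly convex and $\nu$-smooth on every coordinate subspace of dimension at most $3k$. Let $0<\tau<4\kappa/(\kappa+1)^2$. Then all iterates are feasible, and the following hold.*

*(a) The update is a contraction on $\{x:H(\operatorname{supp}(x))<1\}$ with ratio $\delta/\sqrt{1-\tau}$. The iterates converge linearly to its unique fixed point $\hat x$.*

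*(b) If $\hat x'$ is the fixed point for another such loss $l'$, then*

$$\|\hat x-\hat x'\|\le\frac{\eta}{\sqrt{1-\tau}-\delta}\,\|\nabla l(\hat x')-\nabla l'(\hat x')\|_{(k)}.$$

*(c) Let $x^*$ have support $S^*$ with $H(S^*)\le\tau$, and put $\zeta=\max_{|U|\le k}\|\nabla l(x^*)_{S^*\cup U}\|$. Then*

$$\|x_{t+1}-x^*\|\le\frac{\delta\|x_t-x^*\|+\eta\zeta}{\sqrt{1-H(S^*)}}.$$

*In particular, let $\tau=1/(\kappa+1)$, $c\ge2(\kappa+1)c^*/\sigma$, and $k\ge2(\kappa+1)k^*$. Then every $k^*$-sparse $x^*$ of cost at most $c^*$ satisfies*

$$\|x_t-x^*\|\le\Big(1-\frac1\kappa\Big)^t\|x^*\|+\frac{2\zeta}{\mu}.$$

*Proof.* Feasibility follows from Theorem 4(a). Let $x,x'$ be $k$-sparse and let $|U|\le k$. Applying the standard fact on the coordinates $W=\operatorname{supp}(x)\cup\operatorname{supp}(x')\cup U$ gives

$$\big\|\big(x-x'-\eta(\nabla l(x)-\nabla l(x'))\big)_W\big\|\le\delta\|x-x'\|.\tag{9}$$

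Together with Theorem 4(b), this gives the ratio in (a). The ratio is below $1$ because $1-\delta^2=4\kappa/(\kappa+1)^2$. The domain is a finite union of subspaces, so Banach's fixed-point theorem applies.

The same two inequalities give

$$\sqrt{1-\tau}\,\|\hat x-\hat x'\|\le\delta\|\hat x-\hat x'\|+\eta\|\nabla l(\hat x')-\nabla l'(\hat x')\|_{(k)},$$

which is (b). For (c), note that $|S^*|<k$. Apply Theorem 4(c), then the triangle inequality, and then (9) with $x=x_t$ and $x'=x^*$.

Under the final choice of parameters, (8) gives $H(S^*)\le\tau$. Moreover,

$$\frac{\delta}{\sqrt{1-\tau}}=\frac{\kappa-1}{\sqrt{\kappa(\kappa+1)}}\le1-\frac1\kappa,\qquad\frac{\kappa\eta}{\sqrt{1-\tau}}\le\frac2\mu.$$

Iterating (c) proves the last claim. ∎

For comparison, Sakaue (2019, Theorem 2) obtains the rate $1-1/(2\kappa)$ with a budget of $4\kappa^2c^*/(\theta\beta_{k^*})$ plus logarithmic and additive terms. The hypotheses are not identical. Here $k$ is an input parameter, the conditioning has order $3k$ rather than $2k+k^*$, and the noise is measured on sets of bounded size rather than on feasible sets.

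Finally, the constant $4\kappa/(\kappa+1)^2$ is the exact threshold for each individual cost.

**Theorem 6.** *In the setting of Theorem 3, fix $0<\mu\le\nu$ and $\eta=2/(\mu+\nu)$. The following are equivalent.*

*(a) $\tau^*<4\kappa/(\kappa+1)^2$.*

*(b) There is a continuous projection $P$ such that the iteration $x_{t+1}=P(x_t-\eta\nabla l(x_t))$ converges to the minimizer of $l$ from every feasible starting point, for every $\mu$-strongly convex and $\nu$-smooth $l$ on $\mathbb R^d$ whose minimizer lies in $\Sigma_{c^*}$.*

*Proof.* If (a) holds, use the projection of Theorem 3. The update fixes the minimizer and has Lipschitz constant at most $L^*\delta<1$.

Suppose instead that $\tau^*\ge1-\delta^2$, and let $P$ be any continuous projection. Let $T$ and $\mathcal D$ attain $\tau^*$, and take $z$ from Lemma 1. Since $\mathbb E_{S\sim\mathcal D}\|z_S\|^2\ge\tau^*$, some $S$ of cost at most $c^*$ has $a=\|z_S\|^2\ge1-\delta^2$. Put $x^*=z_S/a$ and $v=P(z)$. Lemma 1 gives

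$$v\ne x^*,\qquad\|z-x^*\|\le\delta\|v-x^*\|.$$

Hence there is a symmetric matrix $E$ with operator norm at most $\delta$ and $E(v-x^*)=z-x^*$: take a suitable multiple of a reflection or of the identity. Define

$$l(x)=\frac1{2\eta}(x-x^*)^\top(I-E)(x-x^*).$$

Its Hessian has spectrum in $[(1-\delta)/\eta,(1+\delta)/\eta]=[\mu,\nu]$, and its minimizer is $x^*\in\Sigma_{c^*}$. However, $v-\eta\nabla l(v)=z$. The iteration started at $v$ therefore stays at $v\ne x^*$, and (b) fails. ∎

## References

Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*. arXiv:2204.08274.

Balan, R. and Zou, D. (2014). Phase retrieval using Lipschitz continuous maps. arXiv:1403.2301.

Feige, U. (2009). On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1).

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2).

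Hegde, C., Indyk, P., and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 61(9). arXiv:1406.1579.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9(4). arXiv:1804.08841.

Micchelli, C. A., Morales, J. M., and Pontil, M. (2013). Regularizers for structured sparsity. *Advances in Computational Mathematics*, 38.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Obozinski, G. and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.

Sakaue, S. (2019). Greedy and IHT algorithms for non-convex optimization with monotone costs of non-zeros. *AISTATS*, PMLR 89:206–215.

Shen, J. and Li, P. (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18. arXiv:1605.01656.
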